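# How Much Loss Aversion Does Profitable Noisy Certification Require? Sharp Bounds for a Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro and Vu (2025) show that two competing sellers can gain from noise in certification when buyers are loss averse. This paper determines how far that finding extends. Like them, I study equilibria with one threshold for both certification and disclosure, and compare noisy with accurate certification at that threshold. Draw three qualities from the prior, and let κ be the expected upper gap divided by the expected lower gap. Every level of noise lowers profit unless loss aversion exceeds an explicit bound b\*(κ). The bound equals κ up to κ ≈ 4.2 and then rises toward 3 + 2√2. It is best possible for gross profits at every κ, and for net profits at a common fee wherever it equals κ. I also find the exact range of constants for which Shapiro and Vu's sufficient condition works. Under their spacing assumption, the growth factor 2 can be lowered to the golden ratio and no further. Finally, for the uniform priors of their experiment, noise lowers profit whenever loss aversion is at most 3, a range containing their pooled median estimates.

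## 1 Introduction

Quality certificates make mistakes. A careful restaurant can fail an inspection, and a mediocre appliance can do well in a product test. A mistake harms the seller who is underrated, but the industry may still gain, because sellers who look different compete less on price.

Shapiro and Vu (2025), henceforth SV, examine this possibility in a Bertrand duopoly. With risk-neutral buyers, noise lowers profit. With loss-averse buyers it can raise profit, and for two quality levels SV say exactly when. For general priors they give a sufficient condition: each quality is more than twice as likely as all lower qualities together, the gaps between qualities do not shrink, noise is small, and loss aversion is large.

These results raise three questions. How loss averse must buyers be before noise can pay? How much can the sufficient condition be weakened? Does the mechanism operate for the uniform priors on which SV ran their experiment?

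I answer these questions in SV's model. As in their general propositions, sellers use one threshold for certification and disclosure. The two technologies are compared at the same threshold.

The main result is a lower bound on the loss-aversion coefficient $b$. It holds for every finite prior and every precision, and it depends on the prior through a single measure of skewness, $\kappa$. For $\kappa$ up to about 4.2, noise can pay only if $b>\kappa$. SV's two-type market is therefore the most favorable to noise among all markets with the same skewness. For larger $\kappa$ a second mechanism appears, in which buyers discount a top certificate because it is risky. A three-type market then gives the exact bound for gross profits. The same proof shows that precision $\alpha$ multiplies gross profit by at most $1+b(1-\alpha)/(2-\alpha)$, and this factor is also sharp.

The second result concerns the sufficient condition. Replace its factor 2 by $r$, and require each gap to be at least $\gamma$ times the preceding one. SV's conclusion survives if and only if $r\ge\sqrt2$ and $\gamma\ge 1/r+1/(r+1)$. At their value $\gamma=1$, this says $r\ge(1+\sqrt5)/2$.

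The third result concerns uniform priors on at least 20 equally spaced qualities, which include both experimental priors. For these, noise lowers profit whenever $b\le3$.

## 2 Literature review

The closest paper is SV. The model, the two-type formula and the risk-neutral comparison are theirs. So is the method of splitting profit into an expected-quality part and an expected-loss part and differentiating at perfect accuracy, which I use for Proposition 4. My other results need a different argument, because they cover all noise levels and allow noise to reverse buyers' ranking of certificates. I know of no earlier positive lower bound on the required loss aversion for general priors in this model.

Huh, Shapiro and Ham (2023) study noisy certification with loss-averse buyers and a single seller. Zhang and Li (2021) study accurate disclosure to loss-averse buyers, and Bottega and De Freitas (2019) study imperfect certification in a duopoly with risk-neutral buyers. Other reasons for coarse or imprecise certificates appear in Harbaugh and Rasmusen (2018), Asseyer and Weksler (2024) and Whitmeyer (2026).

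The certification technology is the truth-or-noise signal of Lewis and Sappington (1994). A seller's profit has the form of a bidder's rent in a two-bidder second-price auction, so the risk-neutral comparison is related to Ganuza and Penalva (2010). Preferences with the mean as reference point go back to Bell (1985) and Loomes and Sugden (1986). The statistic $\kappa$ is a transformation of the L-skewness of Hosking (1990).

## 3 Theoretical Framework

### 3.1 Model

Two sellers privately and independently draw qualities from $v_1<\dots<v_n$, where $n\ge2$. Quality $v_k$ has probability $q_k>0$. Write $Q_k=q_1+\dots+q_k$, let $F$ be the distribution function, and let $S=1-F$.

A seller may buy a certificate for a fee $c>0$. With probability $\alpha$ the outcome is the true quality. With probability $\delta=1-\alpha$ it is an independent draw from the prior. The seller may disclose or withhold the outcome. Buyers cannot tell withholding from not certifying, and both produce the message $ND$.

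After a message, buyers' willingness to pay (WTP) is
$$W=m-bL,\qquad m=E[v\mid\text{message}],\qquad L=E[(m-v)^+\mid\text{message}],$$
where $b\ge0$. Sellers observe both messages and set prices. Production is free and the market is covered, so seller 1 earns $(W_1-W_2)^+$ before fees (SV, Proposition 1).

In *profile $l$*, the types $v\ge v_l$ certify and the outcomes $s\ge v_l$ are disclosed. A seller's expected gross profit, with Bayesian beliefs, is
$$\Pi_l^\alpha=E(W_1-W_2)^+.$$
At a given fee, the expected payment in profile $l$ does not depend on $\alpha$. Gross and net comparisons then coincide.

Profile $l$ is an *$\alpha$-equilibrium* if certification and disclosure are optimal for some off-path beliefs. Unless a fee is specified, this means for some fee. When $\alpha=1$, I call it an *accurate equilibrium*. An accurate equilibrium is *refined* if buyers take off-path certificates at face value, as SV assume. All proofs are in the Appendix.

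### 3.2 Two Types

Let $n=2$ and $l=2$. SV's calculation for their Proposition 2 gives
$$\frac{\Pi_2^\alpha}{\Pi_2^1}=(1-\delta q_1)\left(1+\frac{b\,\delta q_2}{1+\delta q_2}\right).\tag{1}$$
This ratio exceeds one for some $\alpha$ exactly when $b>q_1/q_2$. In that case it exceeds one for all small $\delta>0$.

The formula suggests what to expect in general. Between the two qualities we have $F=q_1$ and $S=q_2$, and a little noise changes profit by about $\delta FS(bS-F)$ per unit of quality. Integrating this expression for a general prior gives a positive number exactly when $b$ exceeds
$$\kappa=\frac{\int F^2S\,dx}{\int FS^2\,dx}=\frac{E[v_{(3)}-v_{(2)}]}{E[v_{(2)}-v_{(1)}]}.$$
Here $v_{(1)}\le v_{(2)}\le v_{(3)}$ are three ordered independent draws from the prior. Equivalently, $\kappa=(1+\tau_3)/(1-\tau_3)$, where $\tau_3$ is L-skewness. A two-type prior has $\kappa=q_1/q_2$, and a symmetric prior has $\kappa=1$.

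This reasoning is only a guide, since expected losses do not add up across slices of the quality scale. The next subsection shows that it gives the right answer for $\kappa$ up to about 4.2 and the wrong answer beyond.

### 3.3 General Case

#### 3.3.1 The Least Loss Aversion

Define
$$H(\kappa,\alpha)=\frac{1+\alpha}{(1-\alpha)\left(\alpha+\dfrac1{\kappa(2-\alpha)}\right)},\qquad b^*(\kappa)=\min\Big\{\kappa,\ \min_{0\le\alpha<1}H(\kappa,\alpha)\Big\}.$$
The function $b^*$ is increasing and tends to $3+2\sqrt2\approx5.83$. It equals $\kappa$ exactly when
$$\kappa\le\kappa_0=\sqrt{(71+17\sqrt{17})/8}\approx4.1996.$$

**Proposition 1.** *Consider any prior, any $\alpha<1$ and any $b\le b^*(\kappa)$. If profile $l$ is an $\alpha$-equilibrium, then $\Pi_l^\alpha<\Pi_l^1$.*

**Proposition 2.** *Let $\kappa>0$ and $b>b^*(\kappa)$. There are a prior with skewness $\kappa$ and at most three qualities, a precision $\alpha<1$, and a profile $l$ such that $\Pi_l^\alpha>\Pi_l^1$. The profile is an $\alpha$-equilibrium for some fee and a refined accurate equilibrium for some fee. If $b>\kappa$, two qualities suffice and the two fees can be equal.*

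SV prove the inequality of Proposition 1 for $b=0$ (their Lemma 2). Propositions 1 and 2 give the largest range of $b$ to which it extends for all priors of a given skewness. For $\kappa\le\kappa_0$, this range is also exact for net profits at a common fee. For $\kappa>\kappa_0$, I claim exactness only for gross profits.

The two branches of $b^*$ reflect two mechanisms. The first is SV's: noise puts some good products behind a bad message, which makes that message risky and holds down its WTP. The second operates at the top. When excellent quality is rare and $b(1-\alpha)>1$, a top certificate is so risky that buyers value it below an ordinary one. A large enough reversal differentiates the sellers more than the truth does. The three-type market in Proposition 2 has a rare very low quality and a rare high quality, and it uses both mechanisms.

**Example 1.** Let the qualities be $1,2,3$ with probabilities $1/6,1/3,1/2$. Then $\kappa=8/13$, so noise lowers profit in every equilibrium profile if $b\le8/13$. With the probabilities reversed, the same holds for $b\le13/8$.

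The bound also permits a comparison of equilibria with different thresholds.

**Corollary 1.** *Let $\alpha<1$ and $b\le b^*(\kappa)$. If profile $l$ is an $\alpha$-equilibrium at fee $c$, then some accurate equilibrium at fee $c$, not necessarily refined, has strictly higher net profit.*

The corollary allows the same off-path beliefs under both technologies, and this matters. Take the uniform prior on $\{1,2,3\}$ with $c=1/3$ and any $b>0$. The refined accurate equilibrium is profile 2, with net profit $2/9$. Profile 3 is an $\alpha$-equilibrium for $\alpha$ near one, and its net profit tends to $2/9+b/18$. That advantage comes from restricting beliefs under only one technology, and it persists as the noise vanishes.

#### 3.3.2 The Size of the Gain

When noise does pay, the gain is limited.

**Proposition 3.** *For any prior and any $b\ge0$, if profile $l$ is an $\alpha$-equilibrium, then*
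$$\Pi_l^\alpha\le\left(1+b\,\frac{1-\alpha}{2-\alpha}\right)\Pi_l^1.$$
*For each $b\ge0$ and $\alpha\in(0,1)$, no smaller factor works for all priors.*

For instance, with $b=1$ and $\alpha=0.9$, noise raises gross profit by at most one eleventh.

#### 3.3.3 Growth and Spacing

For $r,\gamma>0$, let $\mathcal P(r,\gamma)$ consist of all finite priors satisfying
$$q_k>rQ_{k-1}\quad(2\le k\le n),\qquad v_{k+1}-v_k\ge\gamma\,(v_k-v_{k-1})\quad(2\le k\le n-1).$$
SV's Proposition 5 concerns priors in $\mathcal P(2,1)$ and profiles that are equilibria under both technologies. It states that noise raises profit when $\alpha$ is near one and $b$ is large.

**Proposition 4.** *i) Suppose that*
$$r\ge\sqrt2\qquad\text{and}\qquad\gamma\ge\frac1r+\frac1{r+1}.\tag{2}$$
*For every prior in $\mathcal P(r,\gamma)$ and every $l$, there are $\bar\alpha<1$ and $\bar b$ such that $\Pi_l^\alpha>\Pi_l^1$ whenever $\bar\alpha<\alpha<1$ and $b>\bar b$.*

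*ii) Suppose that (2) fails. There are a prior in $\mathcal P(r,\gamma)$, a profile $l$ and $\bar\alpha<1$ such that $\Pi_l^\alpha<\Pi_l^1$ for all $\alpha\in(\bar\alpha,1)$ and all $b\ge0$. For each $b$, some fee makes this profile both a refined accurate equilibrium and an $\alpha$-equilibrium for all $\alpha$ close enough to one.*

With SV's spacing condition, the best growth factor is therefore the golden ratio. With their growth factor, each gap may shrink to $5/6$ of the preceding one, and no further. No growth factor makes a spacing condition unnecessary.

The two inequalities control different effects. The first ensures that the risk added to disclosed certificates widens WTP differences on average. The second ensures that the risk added to non-disclosure outweighs the lower chance of having a certificate to show.

## 4 Implications for the Experiment

SV's experiment uses uniform priors on $\{50,\dots,100\}$ and $\{80,\dots,100\}$. Both have $\kappa=1$, so Proposition 1 excludes a gain for $b\le1$. Uniformity gives more.

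**Proposition 5.** *Let the prior be uniform on $n\ge20$ equally spaced qualities, and let $b\le3$ and $\alpha<1$. If profile $l$ is an $\alpha$-equilibrium, then $\Pi_l^\alpha<\Pi_l^1$. The conclusion of Corollary 1 also holds.*

SV measure loss aversion by the ratio $\lambda$ of gain to loss at which a subject stops accepting a 50–50 lottery. Their pooled medians are 2.25 and 2.58, depending on the sample. Taken as values of $b$, both are covered by Proposition 5. If one instead evaluates the lottery with the buyers' utility, whose reference point is the mean, indifference gives $b=2(\lambda-1)/(\lambda+1)$. The medians then become 0.77 and 0.88, which Proposition 1 already covers.

On either reading, the model at the pooled median predicts that noise lowers profit at a given threshold. Sellers in the experiment earned more under noise. This does not put the experimental finding in doubt. It shows that an explanation needs something beyond the fixed-threshold comparison with identical median buyers. Candidates include the different certification rates that SV observe and the dispersed beliefs that they discuss.

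## 5 Conclusion

At a given threshold, the loss aversion needed for profitable noise has a sharp lower bound that depends only on the skewness of quality. Over a wide range of skewness, no market is more favorable to noise than one with two types. SV's sufficient condition can be weakened exactly as far as (2), and their experimental priors require more loss aversion than their median subject displays.

I leave three questions open. For $\kappa>\kappa_0$, the exact bound among profiles that are equilibria under both technologies at one fee lies between $b^*(\kappa)$ and $\kappa$, and I have not determined it. The constant 3 in Proposition 5 is not claimed to be best possible. Finally, the results do not cover equilibria whose certification and disclosure thresholds differ.

## References

Asseyer, A., and Weksler, R. (2024). Certification design with common values. *Econometrica*, 92(3).

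Bell, D. E. (1985). Disappointment in decision making under uncertainty. *Operations Research*, 33(1), 1–27.

Bottega, L., and De Freitas, J. (2019). Imperfect certification in a Bertrand duopoly. *Economics Letters*, 178, 33–36.

Ganuza, J.-J., and Penalva, J. S. (2010). Signal orderings based on dispersion and the supply of private information in auctions. *Econometrica*, 78(3), 1007–1030.

Harbaugh, R., and Rasmusen, E. (2018). Coarse grades: Informing the public by withholding information. *American Economic Journal: Microeconomics*, 10(1), 210–235.

Hosking, J. R. M. (1990). L-moments: Analysis and estimation of distributions using linear combinations of order statistics. *Journal of the Royal Statistical Society, Series B*, 52(1), 105–124.

Huh, S., Shapiro, D. A., and Ham, S. (2023). Profitability of noisy certification in the presence of loss-averse buyers. *Journal of Industrial Economics*, 71(3), 770–813.

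Lewis, T. R., and Sappington, D. E. M. (1994). Supplying information to facilitate price discrimination. *International Economic Review*, 35(2), 309–327.

Loomes, G., and Sugden, R. (1986). Disappointment and dynamic consistency in choice under uncertainty. *Review of Economic Studies*, 53(2), 271–282.

Shapiro, D. A., and Vu, T. P. (2025). Noisy certification in a duopolistic setting with loss-averse buyers. arXiv:2509.04146.

Whitmeyer, M. (2026). Labels. arXiv:2606.26064.

Zhang, J., and Li, K. J. (2021). Quality disclosure under consumer loss aversion. *Management Science*, 67(8).

## APPENDIX

## A Proofs

**Notation.** Fix a profile $l$, and put $u=v_l$, $t=Q_{l-1}$, $q=1-t$ and $y=F-t$. On $[u,v_n]$ we have $y+S=q$. The subscript $A$ denotes conditioning on $v<u$ (types that abstain), and $C$ denotes conditioning on $v\ge u$ (types that certify). Let
$$a=E_Av,\quad e=E_Cv,\quad\Delta=e-a,\quad L_A=E_A(a-v)^+,\quad L_C=E_C(e-v)^+.$$
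If $l=1$, every term with a factor $t$ is zero. All integrals are with respect to $dx$. We have
$$\int_{v_1}^uF=t(u-a),\qquad\int_u^{v_n}S=q(e-u),\qquad\Lambda:=qL_C=\int_u^ey=\int_e^{v_n}S.$$
Define
$$\theta=1-\delta t=\alpha+\delta q,\quad\beta=\frac\alpha\theta,\quad\eta=\frac{\delta q}{1+\delta q},\quad\omega=\frac\theta{1+\delta q},\quad w=\frac\delta{1+\delta}.$$
Direct calculation gives
$$\theta(1-\beta)=\delta q,\quad\theta\eta=\delta q\omega,\quad q\omega=q-\eta,\quad\omega-\alpha=\delta\eta,\quad\alpha\delta\le\delta\omega\le w.$$

The message $ND$ has probability $t(1+\delta q)$. Its posterior mixes the distributions $A$ and $C$ with weights $1-\eta$ and $\eta$. Write $m_N=a+\eta\Delta$, $L_N$ and $W_N$ for its mean, expected loss and WTP.

An outcome $x=v_k\ge u$ is disclosed with probability $\theta q_k$. Its posterior puts weight $\beta$ on $x$ and weight $1-\beta$ on the distribution $C$. Use this description to define $m(x)=\beta x+(1-\beta)e$, $L(x)$ and $W(x)$ for all real $x\in[u,v_n]$. Expected deviations above and below a mean are equal, so
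$$L(x)=\begin{cases}(1-\beta)E_C(v-m(x))^+,&x\le e,\\(1-\beta)E_C(m(x)-v)^+,&x\ge e.\end{cases}\tag{3}$$
Let $p(x)=S(m(x))$ for $x<e$ and $p(x)=y(m(x))$ for $x>e$. Then, almost everywhere,
$$\begin{aligned}&0\le p\le S\ \text{ and }\ \theta^2L'=-\alpha\delta p&&\text{on }(u,e),\\&0\le p\le y\ \text{ and }\ \theta^2L'=\alpha\delta p&&\text{on }(e,v_n).\end{aligned}\tag{4}$$
Below, $X$, $X_1$ and $X_2$ are independent draws from $C$.

**Lemma 1.** *Let $l\ge2$.*

*i) If profile $l$ is an $\alpha$-equilibrium, then $W(v_k)\ge W_N$ for all $k\ge l$.*

*ii) If $\alpha>0$ and $W(v_k)>W_N$ for all $k\ge l$, then profile $l$ is an $\alpha$-equilibrium for some fee.*

*iii) For each $b$, some fee makes profile $l$ both a refined accurate equilibrium and an $\alpha$-equilibrium for all $\alpha$ near one.*

**Proof.** Let $\pi(s)=E(s-W_2)^+$ be the expected gross profit from a message with WTP $s$.

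i) The rival discloses $v_k$ with positive probability. Hence $W(v_k)<W_N$ would imply $\pi(W(v_k))<\pi(W_N)$, and withholding $v_k$ would be profitable.

ii) Assign the $ND$ posterior to off-path outcomes. Since $\pi(W_N)=0$, the disclosure rule is optimal. Let $\bar\pi=\sum_{k\ge l}q_k\pi(W(v_k))$. Certification yields $\delta\bar\pi$ to a type below $u$, and $\delta\bar\pi+\alpha\pi(W(v_k))$ to a type $v_k\ge u$. So any fee in the nonempty interval
$$\Big(\delta\bar\pi,\ \delta\bar\pi+\alpha\min_{k\ge l}\pi(W(v_k))\Big)$$
works.

iii) At $\alpha=1$ we have $W_N\le v_{l-1}$, so $0\le\pi(v_{l-1})<\pi(v_l)$. A fee strictly between these two values supports a refined accurate equilibrium. As $\alpha\to1$, the endpoints of the interval in part ii) tend to $0$ and $\pi(v_l)$. ∎

**Lemma 2.** *Accurate certification gives*
$$\Pi_l^1=\int_u^{v_n}yS+qt\Delta+bqtL_A=q\int_{v_1}^uF+\int_u^{v_n}FS+bqtL_A.\tag{5}$$
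*If $\alpha<1$ and profile $l$ is an $\alpha$-equilibrium, then*
$$\begin{aligned}\Pi_l^\alpha-\Pi_l^1\le{}&-\delta(1+\alpha t)\int_u^{v_n}yS-\delta t^2q\Delta+\alpha b\delta\left(\int_u^eySp-\int_e^{v_n}ySp\right)\\&+2\alpha\int_e^{v_n}yS\,(b\delta p-\theta)^++b\delta N,\end{aligned}\tag{6}$$
*where $N$ is defined by $\delta N=\theta qt(1+\delta q)\big(L_N-EL(X)\big)-qtL_A$.*

**Proof.** A seller who sends $ND$ earns nothing. This is immediate for $\alpha=1$ and follows from Lemma 1 otherwise. Therefore
$$\Pi_l^\alpha=\theta^2q^2E\big(W(X_1)-W(X_2)\big)^++\theta qt(1+\delta q)\big(EW(X)-W_N\big).$$
Since $Em(X)-m_N=\Delta/(1+\delta q)$, the second term equals
$$\theta qt\Delta+b\theta qt(1+\delta q)\big(L_N-EL(X)\big).$$
Since $\Pr(X_2\le x<X_1)=yS/q^2$, the first term is at most $\int_u^{v_n}yS\,\theta^2|W'|$, with equality when $W$ is increasing. Setting $\alpha=1$ gives (5).

By (4), $\theta^2|W'|$ equals $\alpha\theta+\alpha b\delta p$ on $(u,e)$. On $(e,v_n)$ it equals $\alpha\theta-\alpha b\delta p+2\alpha(b\delta p-\theta)^+$. Subtracting (5) and using $1-\alpha\theta=\delta(1+\alpha t)$ gives (6). ∎

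The next lemma is the main step. It bounds the expected-loss terms, which depend on the whole prior, by an integral that can be estimated point by point.

**Lemma 3.** *Let $R=(1+\alpha t)y+t^2$. If $\alpha<1$ and profile $l$ is an $\alpha$-equilibrium, then*
$$\Pi_l^\alpha-\Pi_l^1\le\delta q(b\omega q-t)\int_{v_1}^uF+\int_u^{v_n}Sg,\tag{7}$$
*where*
$$g=\begin{cases}-\delta R+b\delta\omega FS&\text{on }(u,e),\\-\delta R+2\alpha y(b\delta p-\theta)^+-\alpha b\delta p\,(y+t)&\text{on }(e,v_n).\end{cases}$$

**Proof.** *Step 1: a bound on $N$.* For $l\ge2$,
$$(1+\delta q)L_N=E_A(m_N-v)^++\delta q\,E_C(m_N-v)^+\le L_A+\eta\Delta+\delta q\eta L_C.$$
For the last term, note that $x\mapsto E_C(x-v)^+$ is convex and nondecreasing, vanishes at $u$ and equals $L_C$ at $e$, and that $m_N\le(1-\eta)u+\eta e$. Next, integrating (4) outward from $e$ gives
$$qEL(X)=(1-\beta)\Lambda+\frac{\alpha\delta}{\theta^2}J,\qquad J=\int_u^eyp+\int_e^{v_n}Sp.$$
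Substitute both expressions into the definition of $N$. Using $\theta\le1\le1+\delta q$, we get
$$N\le\omega qt(q\Delta+\delta q\Lambda)-qt(1+\delta q)\Lambda-\alpha tJ.$$
Now $q\Delta=q(u-a)+\int_u^eS+\Lambda$ and $(\omega-1)(1+\delta q)=-\delta$. Thus
$$N\le\omega q^2\int_{v_1}^uF+\omega qt\int_u^eS-\delta qt\Lambda-\alpha tJ.\tag{8}$$
For $l=1$, both sides of (8) are zero.

*Step 2: the interval $(u,e)$.* I claim that
$$\omega qt\int_u^eS+\alpha\int_u^eyp\,(S-t)-\delta qt\Lambda\le\omega\int_u^eFS^2.\tag{9}$$
By the identity $qt=FS+y(t-S)$, this is equivalent to
$$\int_u^ey(t-S)(\omega S-\alpha p)\le\delta qt\Lambda.\tag{10}$$
We have $\omega S-\alpha p=\alpha(S-p)+\delta\eta S\ge0$. The integrand in (10) is therefore at most
$$qt\,\alpha(S-p)+\delta qt^2y.$$
Indeed, it is nonpositive where $S\ge t$. Elsewhere use $y\le q$, $t-S\le t$, $S\le t$ and $\eta\le q$.

A change of variables and $S\le q$ give
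$$\beta\int_u^ep=\int_{m(u)}^eS\ge\int_u^eS-(1-\beta)q(e-u)=\beta\int_u^eS-(1-\beta)\Lambda.$$
Multiplying by $\theta$ yields $\alpha\int_u^e(S-p)\le\delta q\Lambda$. So the left side of (10) is at most $\delta q^2t\Lambda+\delta qt^2\Lambda=\delta qt\Lambda$, which proves (9).

*Step 3: collecting terms.* Insert (8) into (6), apply (9), and write $t^2q\Delta=tq\int_{v_1}^uF+t^2\int_u^{v_n}S$. The result is (7). ∎

**Properties of $b^*$.** For $0<\alpha<1$, the inequality $H(\kappa,\alpha)\ge\kappa$ is equivalent to
$$\kappa\le\frac{2-\delta^2}{\delta(1-\delta^2)}.$$
The right side is smallest when $\delta^4-5\delta^2+2=0$, that is, at $\delta^2=(5-\sqrt{17})/2$, where it equals $\kappa_0$. Also $H(\kappa,0)=2\kappa$. Hence $b^*(\kappa)=\kappa$ exactly when $\kappa\le\kappa_0$. As $\kappa$ grows, $1/H$ decreases uniformly to $\alpha(1-\alpha)/(1+\alpha)$, whose maximum is $1/(3+2\sqrt2)$.

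**Proof of Proposition 1.** Let $z=wb/\kappa$. The assumptions $b\le\kappa$ and $b\le H(\kappa,\alpha)$ give
$$z\le w\le\tfrac12,\qquad1+\alpha-\alpha b\delta\ge z.\tag{11}$$
Since $R=F^2+y(S-\delta t)$ and $ty\le F^2/4$, on $(u,v_n)$ we have
$$\delta R\ge\delta(1-\delta/4)F^2>wF^2\ge zF^2.\tag{12}$$

I first show that
$$g\le zF(\kappa S-F)\quad\text{almost everywhere on }(u,v_n).\tag{13}$$
On $(u,e)$ this holds strictly, by (12) and $b\delta\omega\le z\kappa$. On $(e,v_n)$ it suffices to show $g\le-zF^2$. If $b\delta p\le\theta$, this follows from (12). Otherwise,
$$g=-\delta R-2\alpha\theta y+\alpha b\delta p\,(y-t),$$
and (12) again suffices if $y\le t$.

Suppose then that $y>t$. Because $y\le1-t$, we have $0<y-t\le1-2t$. Using $p\le y$ and $\delta R=(1-\alpha\theta)y+\delta t^2$,
$$-g\ge y\big[1+\alpha\theta-\alpha b\delta(1-2t)\big]+\delta t^2.$$
By (11), the bracket equals
$$(1-2t)(1+\alpha-\alpha b\delta)+t(2+2\alpha-\alpha\delta)\ge(1-2t)z+2t\ge(1+t)z.$$
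Also $\delta\ge z$ and $F^2=y(F+t)+t^2\le y(1+t)+t^2$. Hence $-g\ge zF^2$, and (13) is proved.

The first coefficient in (7) satisfies
$$\delta q(b\omega q-t)\le zq(\kappa q-t),\tag{14}$$
strictly if $t>0$, because $\delta>z$. There are two cases.

*Case $\kappa q<t$.* The first term of (7) is negative by (14). The second is nonpositive by (13), since $\kappa S-F\le\kappa q-t$ above $u$.

*Case $\kappa q\ge t$.* Below $u$ we have $S\ge q$ and $F\le t$, so $q(\kappa q-t)\le S(\kappa S-F)$. Then (7), (13) and (14) give
$$\Pi_l^\alpha-\Pi_l^1<z\int_{v_1}^{v_n}FS(\kappa S-F)=0.$$
Strictness comes from (14) if $t>0$, and from the nonempty interval $(u,e)$ if $t=0$. The equality is the definition of $\kappa$. ∎

**Proof of Proposition 2.** If $b>\kappa$, take two qualities with $q_1/q_2=\kappa$, and take $l=2$. The ratio (1) equals one at $\delta=0$ and has derivative $bq_2-q_1>0$ there. Lemma 1(iii) supplies a common fee.

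Now let $b^*(\kappa)<b\le\kappa$, and choose $\alpha$ with $b>H(\kappa,\alpha)$. Then $\alpha>0$, since $H(\kappa,0)=2\kappa$. For small $\varepsilon>0$, take qualities $-1/\varepsilon,\ 0,\ d$ with probabilities $\varepsilon^2,\ 1-\varepsilon-\varepsilon^2,\ \varepsilon$. (Adding a constant makes the qualities positive without changing profits.) The skewness is exactly $\kappa$ when
$$d=\frac{\kappa(1-\varepsilon^2)^2-\varepsilon^2(1-\varepsilon^2)}{(1-\varepsilon)^2-\kappa\varepsilon(1-\varepsilon)},$$
and $d\to\kappa$ as $\varepsilon\to0$.

Let $l=2$. The probabilities of the messages $ND$, $0$ and $d$ are asymptotic to $(1+\delta)\varepsilon^2$, $1$ and $\varepsilon$. Since $\beta\to\alpha$ and $\eta\to w$,
$$\varepsilon W_N\to-\frac{1+bw}{1+\delta},\qquad W(0)\to0,\qquad W(d)\to\kappa\alpha(1-b\delta).$$
For small $\varepsilon$, $ND$ has strictly the lowest WTP, so Lemma 1(ii) and (iii) give the equilibrium claims. Summing over the three pairs of messages,
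$$\Pi_2^\alpha/\varepsilon\to1+bw+\kappa\alpha|1-b\delta|,\qquad\Pi_2^1/\varepsilon\to1+\kappa.$$
The difference of the limits is at least $\kappa\,(bw/\kappa+\alpha b\delta-1-\alpha)$. This is positive because $b>H(\kappa,\alpha)$. ∎

**Proof of Corollary 1.** The argument follows the two steps of SV's risk-neutral comparison. Let $\psi(x)=E(x-v)^+$, and let $a_j=E[v\mid v<v_j]$, with $a_1=v_1$. Under accurate certification and profile $j$, a type $v_k\ge v_j$ earns $\psi(v_k)+b\psi(a_j)-c$. Net profit is therefore
$$V(j)=\sum_{k\ge j}q_k\big[\psi(v_k)+b\psi(a_j)-c\big].$$
Set $V(n+1)=0$. By Proposition 1, $V(l)$ exceeds the net profit in the $\alpha$-equilibrium, which is nonnegative. So a maximizer $j$ of $V$ satisfies $j\le n$.

If type $v_j$ had a negative payoff in profile $j$, then $V(j+1)>V(j)$, because $\psi(a_j)$ is nondecreasing in $j$. Hence all certifying types have nonnegative payoffs, and in particular $j\ge2$. Assign the $ND$ posterior to off-path certificates. A lower type who certifies then earns $-c$. Thus profile $j$ is an accurate equilibrium, and $V(j)\ge V(l)$. ∎

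**Proof of Proposition 3.** The case $\alpha=1$ is trivial. For $\alpha<1$, the first coefficient in (7) is at most $bwq$. On $(u,e)$ we have $g\le bwF$. On $(e,v_n)$ we have $g\le\alpha b\delta py\le bwF$. By (5),
$$\Pi_l^\alpha-\Pi_l^1\le bw\left(q\int_{v_1}^uF+\int_u^{v_n}FS\right)\le bw\,\Pi_l^1,$$
and $w=(1-\alpha)/(2-\alpha)$. For sharpness, the ratio (1) tends to $1+bw$ as $q_2\to1$, and that profile is an $\alpha$-equilibrium by Lemma 1(ii). ∎

**Proof of Proposition 4.** Order the messages as $ND<l<\dots<n$, with probabilities $\rho_i$, means $m_i$ and expected losses $L_i$. Following SV, define
$$K_0(\delta)=\sum_{i<j}\rho_i\rho_j(m_j-m_i),\qquad K_1(\delta)=\sum_{i<j}\rho_i\rho_j(L_i-L_j).$$
Then $\Pi_l^\alpha\ge K_0+bK_1$. Equality holds when WTP is nondecreasing in this order, and in particular at $\delta=0$. The calculation in Lemma 2 with $b=0$ gives
$$K_0(\delta)-K_0(0)=-\delta(1+\alpha t)\int_u^{v_n}yS-\delta t^2q\Delta.$$
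This is negative for $\delta>0$ and is $O(\delta)$.

I next compute the right derivative of $K_1$ at zero. By (3), $L_k=\delta D_k+o(\delta)$ for $k\ge l$, where
$$D_k=\max\Big\{\sum_{j>k}q_j(v_j-v_k),\ \sum_{l\le j<k}q_j(v_k-v_j)\Big\}.$$
For small $\delta$ we have $m_N<u$, so the terms of $K_1$ containing $L_N$ sum to $\theta qt\,E_A(a+\eta\Delta-v)^+$. Let $a^-=E[v\mid v\le a]$, so that $tL_A=F(a)(a-a^-)$. Then $K_1'(0)=T+U$, where
$$T=\sum_{k\ge l}q_kD_k(1-Q_k-Q_{k-1}),\qquad U=qF(a)\big[q\Delta-t(a-a^-)\big].$$
Here $T=0$ if $l=n$, and $U$ is read as $0$ if $l=1$. Summing a geometric series also shows that
$$\gamma\ge\frac1r+\frac1{r+1}\iff\sum_{i\ge0}\big(\gamma(1+r)\big)^{-i}\le r\gamma.\tag{15}$$

*Part i).* It suffices to show $T+U>0$. For small $\delta$, the gain is then at least $\delta\,[\,b(T+U)/2-\text{const}\,]$, with a constant independent of $b$.

*Term $T$.* Let $l<n$. The growth condition gives $Q_{n-1}<1/(1+r)$ and $Q_{n-2}<1/(1+r)^2$. For $l\le k<n$, therefore,
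$$1-Q_k-Q_{k-1}-Q_{n-1}>1-\frac2{1+r}-\frac1{(1+r)^2}=\frac{r^2-2}{(1+r)^2}\ge0.$$
Using $D_k\ge q_n(v_n-v_k)$ and $D_n=\sum_{l\le k<n}q_k(v_n-v_k)$,
$$T\ge q_n\sum_{l\le k<n}q_k(v_n-v_k)(1-Q_k-Q_{k-1}-Q_{n-1})>0.$$

*Term $U$.* If $l=2$, then $a=a^-$ and $U>0$. If $l\ge3$, choose $k\le l-2$ with $v_k\le a<v_{k+1}$, and let $d=v_{k+1}-v_k$. The growth and spacing conditions and (15) give
$$a-a^-<d+\sum_{j<k}(v_{j+1}-v_j)\frac{Q_j}{Q_k}\le d\sum_{i\ge0}\big(\gamma(1+r)\big)^{-i}\le r\gamma d.$$
On the other hand, $q>rt$ and $\Delta>v_{k+2}-v_{k+1}\ge\gamma d$. Hence $U>0$. Since $n\ge2$, at least one of $l<n$ and $l\ge2$ holds, so $T+U>0$.

*Part ii).* It suffices to find a prior and $l\ge2$ with two properties: $T+U<0$, and for small $\delta$ the WTPs follow the order of the messages for every $b\ge0$. Then $\Pi_l^\alpha=K_0+bK_1$, and both $K_0$ and $K_1$ lie below their values at zero. Lemma 1(iii) gives the equilibrium claim.

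*Case $\gamma<1/r+1/(r+1)$.* By (15), there are $k\ge1$ and $r'>r$ with
$$\Sigma:=\sum_{i=0}^{k-1}\big(\gamma(1+r')\big)^{-i}>r'\gamma.$$
Take $n=l=k+2$ and gaps $v_{j+1}-v_j=\gamma^{j-k}$. Let $Q_{k+1}=1/(1+r')$, and let $Q_j=\varepsilon(1+r')^{j-k}$ for $1\le j\le k$. For small $\varepsilon$ this prior is in $\mathcal P(r,\gamma)$.

As $\varepsilon\to0$, $a$ tends to $v_{k+1}$ from below, $\Delta\to\gamma$ and $a-a^-\to\Sigma$. Since $q=r't$, we get $U<0$ for small $\varepsilon$, while $T=0$. The only disclosed outcome has WTP $v_n>W_N$.

*Case $r<\sqrt2$.* Choose $r'$ with $\max\{r,1\}<r'<\sqrt2$. Take $n=4$, $l=3$, gaps $1,\gamma,\gamma^2$, and
$$Q_1=\varepsilon,\qquad Q_2=(1+r')^{-2},\qquad Q_3=(1+r')^{-1}.$$
For small $\varepsilon$ this prior is in $\mathcal P(r,\gamma)$. The term
$$T=q_3q_4(v_4-v_3)(1-2Q_3-Q_2)$$
is negative and independent of $\varepsilon$. Since $F(a)=\varepsilon$, we have $U=O(\varepsilon)$. Fix $\varepsilon$ with $T+U<0$.

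For small $\delta$ we have $m_N<m_3<m_4$. We also have $L_N>L_3>L_4$, because $L_A>0$ and $D_3/D_4=q_4/q_3>1$. So the WTPs are ordered for every $b\ge0$. ∎

**Proof of Proposition 5.** A positive affine change of qualities multiplies all gross profits by a constant. So let $h=1/n$ and $v_k=(k-\frac12)h$. Then $a=t/2$, $\Delta=1/2$, and $F(x)\le x+h/2$ for $x\ge0$. Elementary sums give
$$\int_u^{v_n}yS=\frac{q(q^2-h^2)}6,\qquad tL_A\ge\frac{t^2-h^2}8,\qquad\Lambda\ge\frac{q^2-h^2}8.$$
I bound the last three terms of (6).

*Third term.* Reflection about $e$ exchanges $y$ and $S$. For $\alpha>0$ it also preserves $p$ almost everywhere. The third term is therefore zero.

*Fourth term.* On $(e,v_n)$ let $\xi=y/q\in[\frac12,1]$, and let $\zeta=1-\beta\in(0,1]$. Since $b\le3$ and $p\le y$,
$$\alpha(b\delta p-\theta)\le\delta\theta q(1-\zeta)(3\xi-1/\zeta)\le\delta q\big(\sqrt{3\xi}-1\big)^2\le\tfrac{16}{27}\,\delta q\,\xi^3.$$
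The second inequality uses $3\xi\zeta+1/\zeta\ge2\sqrt{3\xi}$. The third uses $0\le s-1\le4s^3/27$ for $s\ge1$. Now $yS=q^2\xi(1-\xi)$ and $\xi^4(1-\xi)\le256/3125$, and the interval has length at most $q/2$. So the fourth term is at most
$$\tfrac{16}{27}\cdot\tfrac{256}{3125}\,\delta q^4<\delta q^4/20.$$

*Fifth term.* I claim that $N\le qM$, where
$$M=\frac{(1+t+2h)^2}{32}-\frac t8\big[t^2+(1+q)q^2-3h^2\big].$$
This is clear for $l=1$, so let $l\ge2$. The quantity $t(1+\delta q)L_N$ is the expectation of $(m_N-v)^+$ restricted to the event $ND$. Hence
$$t(1+\delta q)L_N\le E(m_N-v)^+=tL_A+\int_a^{a+\eta/2}F\le tL_A+\frac{\eta(2t+2h+\eta)}8.$$
Moreover,
$$\theta\eta(2t+2h+\eta)=\delta(q-\eta)(2t+2h+\eta)\le\delta(1+t+2h)^2/4.$$
Since $e$ is a median of $C$, (3) gives $L(x)\ge(1-\beta)(L_C+\beta|x-e|/2)$. As $E|X-e|=2L_C$, it follows that $EL(X)\ge(1-\beta)(1+\beta)L_C$. Therefore
$$\theta qt(1+\delta q)EL(X)\ge\delta qt(1+\delta q)(1+\beta)\Lambda\ge\delta qt(1+q)\Lambda,$$
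where the last step uses $(1+\delta q)(1+\beta)\ge1+\theta\ge1+q$. Combining these estimates,
$$N\le q\left[\frac{(1+t+2h)^2}{32}-t^2L_A-t(1+q)\Lambda\right]\le qM.$$

*Conclusion.* Inequality (6) now gives
$$\frac{\Pi_l^\alpha-\Pi_l^1}{\delta q}\le-\frac{q^2-h^2}6-\frac{t^2}2+\frac{q^3}{20}+bM.$$
The right side is increasing in $h$ and affine in $b$. It therefore suffices to take $h=1/20$ and $b\in\{0,3\}$.

At $b=0$ the right side is at most $-\frac7{60}(q^2+t^2)+\frac1{2400}<0$. At $b=3$, substituting $q=1-t$ shows that it equals $-P(t)/9600$, where
$$P(t)=27+3433t-13940t^2+18480t^3-3600t^4.$$
For $0\le t\le1$,
$$P(t)\ge27+t\,(3433-13940t+14880t^2)>0,$$
because $13940^2<4\cdot3433\cdot14880$. Thus $\Pi_l^\alpha<\Pi_l^1$. The proof of Corollary 1 uses Proposition 1 only through this inequality, so its conclusion holds here too. ∎
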